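# When a Single Step Length Is Optimal for the (1,λ)–ES on the Sphere Function

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines when a (1,λ)–evolution strategy with independent, identically distributed isotropic mutations attains its largest expected improvement on the n–dimensional sphere function by giving all offspring the same step length. For λ ≥ 2 this happens exactly if n ≥ 3 and λ ≥ 3, or n ≥ 6 and λ = 2. In these cases the optimal mutation distribution is unique, and it yields a sharp bound on the rate of convergence in mean for all such strategies, self–adaptive ones included.**

*KeyWords*— **non–elitist evolutionary algorithm, isotropic mutation, convergence in mean, random quantization**

## I. Introduction

A (1,λ)–evolution strategy (ES) replaces its current point by the best of λ mutated copies, even if all of them are worse than the parent. Rudolph [1] proved by martingale arguments that such a strategy can converge almost surely and in mean. His example, which builds on [2], minimizes $\|x\|^2$ with mutations uniformly distributed on a hypersphere surface. In dimension $n=3$ the best radius gives the expected relative improvement $((\lambda-1)/(\lambda+1))^2$.

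This value is optimal among deterministic step lengths. In practice the step length is random: Gaussian mutations, Cauchy mutations and self–adaptation all let each offspring draw its own. With a single offspring such randomness cannot help, because the expected improvement is linear in the step length distribution. With several offspring it is concave, and a short step may insure against the failure of the long ones. Earlier analyses compare particular distributions [3][4], optimize the scale of Gaussian mutations [5], or bound the speed of isotropic search up to constant factors [6].

This leaves a question about the example in [1]: Is its rate the best that any isotropic mutation distribution can achieve?

It is, for every $\lambda\ge3$ and in every dimension $n\ge 3$. With two offspring it is so exactly from dimension 6 on. In dimensions 1 and 2 it is so for no $\lambda\ge 2$.

The closest work is that of Pronzato and Zhigljavsky [7], who meet the same one–step problem as random quantization of a hypersphere. They derive the optimality test of Lemma 1 below. They evaluate it numerically for $2\le n\le15$ to obtain thresholds for $\lambda$ beyond which one radius is optimal, and remark that a proof is possible for $n=3$, $\lambda\ge3$. Here all pairs $(n,\lambda)$ are settled by proof. For squared distances the result also corrects the numerical picture in two places: there is no threshold in the plane, and the atom at the origin reported for small $\lambda$ is absent from an exact optimum. In the related rate–distortion problem, where mutual information takes the place of the sample size, one radius is always optimal [8].

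Section II collects definitions and elementary estimates. Section III develops a condition that excludes every competing step length. Section IV derives the classification and the convergence rates, and section V discusses their scope.

## II. Basic Definitions and Results

Throughout, $\lambda\ge2$, $k=\lambda-1$ and $\nu=n-1$.

DEFINITION 1

An *isotropic* (1,λ)–ES starts at a fixed $x_0\in\mathbb R^n\setminus\{0\}$ and takes for $x_{t+1}$ a point of least norm among $x_t+l_{t,i}u_{t,i}$, $i=1,\dots,\lambda$. Given the history $\mathcal F_t$ of the algorithm, all $l_{t,i}$ and $u_{t,i}$ are independent, the $u_{t,i}$ are uniform on the unit hypersphere surface, and the $l_{t,i}\ge0$ have a common distribution that may depend on $\mathcal F_t$ in any way. We write $D_t=\|x_t\|^2$. □

Let $C,C_1,C_2,\dots$ be independent copies of one coordinate of a uniform unit vector. A step of length $b\|x_t\|$ gives a relative improvement distributed as $V(b)=2bC-b^2$. For a distribution $\mu$ on $[0,\infty)$ put

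$$\Phi(\mu)=\mathrm E\big[\max_{i\le\lambda}\,(2L_iC_i-L_i^2)\big],$$

where the $L_i\sim\mu$ are independent of each other and of the $C_i$. If $D_t>0$ and $\mu_t$ is the conditional distribution of $l_{t,i}/\|x_t\|$, then

$$\mathrm E[D_{t+1}\mid\mathcal F_t]=(1-\Phi(\mu_t))\,D_t. \tag{1}$$

Let $a_j=\mathrm E[\max_{i\le j}C_i]$ and $a=a_\lambda\in(0,1)$. Since $\Phi(\delta_b)=2ab-b^2$, the best point mass is $\delta_a$, with value $a^2$.

DEFINITION 2

A distribution is *optimal* if it maximizes $\Phi$. The *sensitivity function* is

$$K(b)=\mathrm E[\max\{V(b),V^*\}],\qquad V^*=\max_{i\le k}\,(2aC_i-a^2).$$

□

Thus $K(b)$ is the expected improvement when one offspring deviates from $a$ to $b$. The function $K$ is continuous, constant for $b\ge3$, and $K(a)=a^2$.

LEMMA 1 (cf. [7, Theorem 3.1])

(a) For every $\mu$ we have $\Phi(\mu)\le a^2+\lambda\int(K(b)-a^2)\,\mu(db)$.

(b) If $K(b)>a^2$ for some $b\ge 0$, then $\delta_a$ is not optimal.

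PROOF: Let $P_\mu$ be the distribution function of $2L_1C_1-L_1^2$, a variable that never exceeds 1. Then

$$\Phi(\mu)=1-\int_{-\infty}^1P_\mu^\lambda\,dv,\qquad K(b)=1-\int_{-\infty}^1P_{\delta_b}P_{\delta_a}^k\,dv .$$

As $P_\mu$ is linear in $\mu$, (a) follows from $y^\lambda\ge z^\lambda+\lambda z^k(y-z)$. For (b), the derivative of $\Phi((1-s)\delta_a+s\delta_b)$ at $s=0$ is $\lambda(K(b)-a^2)$. □

Put $\gamma=\gamma_n=\mathrm E|C|=\Gamma(\frac n2)/(\sqrt\pi\,\Gamma(\frac{n+1}2))$. For $n\ge2$ the density of $C$ is

$$p(c)=\tfrac12\nu\gamma\,(1-c^2)^{(n-3)/2},\qquad |c|<1.$$

Let $F$ be its distribution function, $S=1-F$, $G=F^k$ and $J(c)=(1-c^2)p(c)/\nu$. Since $J'=-cp$, every Lipschitz function $\psi$ satisfies the Stein identity

$$\nu\,\mathrm E[C\psi(C)]=\mathrm E[(1-C^2)\psi'(C)]. \tag{2}$$

In particular $a_2=2\int Jp$. For $n=3,\dots,7$ this gives

$$a_2=\frac13,\quad\frac{128}{45\pi^2},\quad\frac9{35},\quad\frac{32768}{14175\pi^2},\quad\frac{50}{231}. \tag{3}$$

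For $n\ge3$ the functions $p,J,F,S$ are log–concave. We shall also need

$$r(m)=J(m)/F(m)=-\mathrm E[C\mid C\le m],$$

with $r(-1)=1$ and $r(m)=0$ for $m\ge1$.

LEMMA 2

Let $n\ge3$.

(a) $r$ is decreasing and convex on $[-1,1]$, and $r'(-1)=-\nu/(\nu+2)$.

(b) For $0<m<1$,

$$r(m)\ge\frac{(1-m^2)^{\nu/2}}{1/\gamma+\nu m},\qquad r(m)\ge\frac{(1+\nu m)S(m)}{nF(m)},\qquad r(m)\ge\frac{mS(m)}{1-2S(m)}.$$

(c) $2/(\pi n)\le\gamma^2\le2/(\pi\nu)$ and $\nu\gamma^2\ge1/2$. Moreover $(n+1)\gamma$ is at least $2$, $25/12$ and $5/2$ for $n\ge3$, $n\ge4$ and $n\ge7$, respectively.

(d) $a_3=\frac32a_2$ and $2\gamma\frac{\lambda-1}{\lambda+1}\le a\le B_\lambda/\sqrt n$, where $B_2^2=\frac13$, $B_3^2=\frac34$ and $B_\lambda^2=\frac{\lambda^2}{4\lambda-2}$ for $\lambda\ge4$.

PROOF: (a) The function $r$ is analytic on $[-1,1)$ and satisfies $(1-m^2)r'=-\nu r(m+r)\le0$. One differentiation gives $r'(-1)$. For $n=3$ we have $r=(1-m)/2$. For $n\ge4$ use the second differentiation,

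$$(1-m^2)r'''=(4m-\nu(m+2r))\,r''-2r'(\nu-1+\nu r').$$

The term $-2r'(\nu-1+\nu r')$ is positive whenever $-\nu/(\nu+2)\le r'<0$. Setting $m=-1$ shows $r''(-1)>0$. At a first zero of $r''$ we would get $r'''>0$, which is impossible.

(b) The first bound follows from $F(m)\le\frac12+p(0)m$. For the other two write $r(m)=r(-m)S(m)/F(m)$. The tangent at $-1$ gives

$$r(-m)\ge\frac{2+\nu m}{\nu+2}\ge\frac{1+\nu m}{n}.$$

Since $p$ is nonincreasing on $[0,1]$, we also have $r(-m)=\mathrm E[C\mid C>m]\ge m+S(m)/(2p(m))$ and $2mp(m)\le1-2S(m)$. Hence $r(-m)\ge mF(m)/(1-2S(m))$.

(c) The sequence $\gamma_n$ decreases and $\gamma_n\gamma_{n+1}=2/(\pi n)$, which gives the first claim. As $\gamma_{n+2}=\gamma_n\,n/(n+1)$, both $\nu\gamma^2$ and $(n+1)\gamma$ increase when $n$ increases by 2. Now insert $\gamma_3=1/2$ and $\gamma_4=4/(3\pi)$.

(d) We have $a=\int_0^1QN\,ds$, where

$$Q(s)=F^{-1}\big(\tfrac{1+s}2\big),\qquad N(s)=\lambda2^{-\lambda}\big((1+s)^k-(1-s)^k\big).$$

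Here $N(s)=s$ for $\lambda=2$ and $N(s)=3s/2$ for $\lambda=3$. Since $\int Q^2=1/n$ and $\int N^2\le B_\lambda^2$, the Cauchy–Schwarz inequality gives the upper bound, as in [9]. The function $Q$ is convex with $Q(0)=0$ and $\int Q=\gamma$. So $Q(s)-2\gamma s$ has integral zero and can change sign only from $-$ to $+$. As $N$ increases, $a\ge2\gamma\int sN\,ds=2\gamma\frac{\lambda-1}{\lambda+1}$. □

## III. Optimality Condition

In this section $n\ge3$. By Lemma 1, $\delta_a$ is the only optimal distribution if $a$ is the only maximizer of $K$ on $[0,\infty)$. We first show that at any other maximizer a certain expectation has a definite sign. A reflection argument then gives a condition under which it cannot have that sign.

For $b\ge0$ put

$$\varepsilon=\frac{b^2-a^2}4,\qquad\alpha=\frac ba,\qquad\beta=-\frac{2\varepsilon}a=\frac a2(1-\alpha^2),\qquad M=\alpha C+\beta .$$

Then $V(b)=2aM-a^2$, so the deviating offspring wins with conditional probability $G(M)$. Since $G$ is Lipschitz,

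$$K'(b)=2\,\mathrm E[(C-b)G(M)],\qquad K''(b)=\tfrac2a\,\mathrm E[(C-b)^2G'(M)]-2\,\mathrm E[G(M)].$$

We have $K'\le0$ on $[1,\infty)$ and $K'(1)<0$. Hence maximizers exist and lie in $[0,1)$. Define

$$\mathrm E_b[Z]=\frac{\mathrm E[Z\,G(M)]}{\mathrm E[G(M)]},\qquad\langle Z\rangle=\frac{\mathrm E[Z\,G'(M)]}{\nu\,\mathrm E[G(M)]}.$$

At a maximizer $K'(b)=0$ and $K''(b)\le0$, even if $b=0$. This means

$$\mathrm E_b[C]=b,\qquad\mathrm E_b[M]=a+\frac{2\varepsilon}a,\qquad\langle(C-b)^2\rangle\le\frac a\nu. \tag{4}$$

Furthermore,

$$\langle1-C^2\rangle\le a,\quad\text{with equality if }b>0. \tag{5}$$

For $b>0$ this is (2) with $\psi(C)=G(M)$. For $b=0$ the variable $M$ is constant, so that $\langle1-C^2\rangle=\nu\langle C^2\rangle\le a$.

Put $\Delta=a(a-a_k)>0$.

LEMMA 3

If $b>a$ is a maximizer of $K$, then $\langle M-a_k\rangle\le0$ and $2\varepsilon+\Delta\le(1-b^2)/\nu$. In particular,

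$$\varepsilon\le\frac{1-a^2}{2n+2}. \tag{6}$$

PROOF: Let $X$ have density $G'$, so that $\mathrm E[X]=a_k$, and let $h$ be $p$ or $J$. We claim that reweighting $G'(m)$ by $h((m-\beta)/\alpha)$ does not increase the mean. The function

$$\mathrm E\big[X\,\big|\,|X|=s\big]=s\,\frac{F(s)^{k-1}-S(s)^{k-1}}{F(s)^{k-1}+S(s)^{k-1}}$$

is nondecreasing in $s$. Hence the weight $h(m/\alpha)$, which is nonincreasing in $|m|$, does not increase the mean. The remaining factor $h((m-\beta)/\alpha)/h(m/\alpha)$ is nonincreasing in $m$, because $\beta<0$ and $h$ is log–concave. This proves the claim. The two choices of $h$ give

$$\langle M-a_k\rangle\le0,\qquad\langle(1-C^2)(M-a_k)\rangle\le0 .$$

Now apply (2) with $\psi(C)=(C-b)G(M)$. By (4) and (5),

$$0\le\mathrm E_b[(C-b)^2]=\frac{\mathrm E_b[1-C^2]}\nu+\Big\langle(1-C^2)\Big(M-a-\frac{2\varepsilon}a\Big)\Big\rangle\le\frac{1-b^2}\nu-\Delta-2\varepsilon .$$

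Substituting $b^2=a^2+4\varepsilon$ yields (6). □

For a maximizer $b\ne a$ define

$$g=\begin{cases}2/\nu,&b<a,\\ 2(1/\nu-\Delta-\varepsilon),&b>a,\end{cases}\qquad\rho=a+\frac ag,\qquad\varphi(m)=k\,r(m)-g(\rho-m).$$

By Lemma 3 we have $0<g\le2/\nu$, and therefore

$$\rho\ge(n+1)a/2. \tag{7}$$

LEMMA 4

If $b\ne a$ is a maximizer of $K$, then $(b-a)\,\mathrm E_b[\varphi(M)]>0$.

PROOF: Since $\nu k\,rG=(1-m^2)G'$, we have $\mathrm E_b[k\,r(M)]=\langle1-M^2\rangle$. Expanding shows

$$C^2-M^2=(1-\alpha^2)\big((C-b)^2+a(M-a)-\varepsilon\big).$$

Together with (4) this gives

$$\mathrm E_b[\varphi(M)]=\langle1-C^2\rangle-a+(1-\alpha^2)\Big[\langle(C-b)^2\rangle+\langle a(M-a)-\varepsilon\rangle-\frac{ga}2\Big].$$

By (5) it suffices to show that the square bracket is negative. Its first term is at most $a/\nu$.

Let $b<a$. As $G'/G$ is nonincreasing, $M$ and $G'(M)/G(M)$ have nonpositive covariance under $\mathrm E_b$. Hence $\langle M-\mathrm E_b[M]\rangle\le0$, and the second term is at most $\varepsilon\langle1\rangle<0$.

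Let $b>a$. By Lemma 3 the second term is at most $-(\Delta+\varepsilon)\langle1\rangle$, and $\langle1\rangle>a$ by (5).

In both cases the definition of $g$ makes the bracket negative. □

THEOREM 1

Let $n\ge3$, $\lambda\ge3$, and suppose that $b\ne a$ is a maximizer of $K$. Put

$$\tau^*=\frac12\operatorname{artanh}\frac a{1-\varepsilon},\qquad j(m)=\frac{1-m^2}{\rho-m}.$$

Then $n\ge4$, and there are no numbers $m_0\in[\tanh\tau^*,1)$ and $j_0\ge\max_{[0,m_0]}j$ that satisfy both

$$\nu\,(k\,r(m_0)-m_0)\ge j_0, \tag{8}$$

$$\nu\,((2k-1)\,r(m_0)-3m_0)+1-m_0\ge j_0. \tag{9}$$

PROOF: Assume that $n=3$ or that such numbers exist. We show $(b-a)\mathrm E_b[\varphi(M)]\le0$, contrary to Lemma 4. By Lemma 2 we have $a\ge\gamma$, so $\nu a^2\ge\frac12$ and $(n+1)a\ge2$. In particular $\rho\ge1$.

*Step 1: the event $M>1$.* The largest value of $M$ is

$$\alpha+\beta=1+\frac{(b-a)(2-a-b)}{2a}.$$

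The event is therefore empty if $b<a$. If $b>a$, then $\alpha+\beta\le1+2\varepsilon(1-a)/a^2$. Beyond 1 we have $G=1$ and $\varphi(m)=g(m-\rho)$, and the density of $M$ is nonincreasing. So the event contributes at most 0 to $\mathrm E_b[\varphi(M)]$, provided that $1+\varepsilon(1-a)/a^2\le\rho$. This inequality is equivalent to

$$(1-\nu\Delta-\nu\varepsilon)\Big(1+\frac\varepsilon{a^2}\Big)\le\frac{\nu a}{2(1-a)}.$$

For $\lambda=3$ we have $\nu\Delta=\nu a^2/3\ge\frac16$. The left side is then at most $(\frac56-\nu\varepsilon)(1+2\nu\varepsilon)\le\frac89$, and the right side is at least 1. For $\lambda\ge4$ the left side is at most $(1-\nu\varepsilon)(1+2\nu\varepsilon)\le\frac98$. The right side is at least $\frac65$, because $(n+1)a\ge\frac{12}5$.

*Step 2: the event $|M|<1$.* For $b>0$ its contribution is a positive multiple of

$$I=\int_{-1}^1\varphi\,w\,G\,p\,dm,\qquad w(m)=\frac{p((m-\beta)/\alpha)}{p(m)}.$$

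For $b=0$ it is $I:=\varphi(a/2)$. As $G$ vanishes below $-1$, it remains to prove $(b-a)I\le0$. By (2), $\int k\,rGp=\int mGp=a/\lambda$, whence

$$\int_{-1}^1\varphi\,G\,p\,dm=0. \tag{10}$$

Let $n=3$. If $b>a$, then $w=1$ and $I=0$. If $b<a$, then $\varphi(m)=(k/2-1)(a-m)$ on $[-1,1]$, and (4) gives $I\ge0$. This settles $n=3$.

Let $n\ge4$ and $b>0$. With $s_{1,2}=(a\mp b)/2$ we have $w=\max\{R,0\}^{(n-3)/2}$, where

$$R(m)=1-\frac{1-\alpha^2}{\alpha^2}\cdot\frac{(m-s_1)(m-s_2)}{1-m^2}.$$

Substitute $m=\tanh\tau$ and $s_i=\tanh\tau_i$. Then $\tau_1+\tau_2=2\tau^*$ and

$$\frac{(m-s_1)(m-s_2)}{1-m^2}=\frac{\cosh(2\tau-2\tau^*)-\cosh(\tau_2-\tau_1)}{2\cosh\tau_1\cosh\tau_2}.$$

Thus $w$ depends only on $|\tau-\tau^*|$. It is nonincreasing in this distance if $b<a$ and nondecreasing if $b>a$.

In the new variable $\varphi\,Gp\,dm=\nu(f_1-f_2)\,d\tau$, where

$$f_1=kF^{k-1}J^2,\qquad f_2=g(\rho-m)F^kJ.$$

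Put $\bar f_i(\xi)=f_i(\tau^*+\xi)+f_i(\tau^*-\xi)$ for $\xi\ge0$. Step 3 will show that $\bar f_1/\bar f_2$ is nonincreasing. Then $\bar f_1-\bar f_2$ can change sign only from $+$ to $-$, and its integral is zero by (10). Integration against $w$ gives $(b-a)I\le0$. For $b=0$ the same two facts give $\bar f_1(0)\ge\bar f_2(0)$. Since then $\tanh\tau^*=a/2$, this says $I\ge0$.

*Step 3: the ratio $\bar f_1/\bar f_2$.* The logarithmic derivatives with respect to $\tau$ are

$$(\log f_1)'=\nu((k-1)r-2m),\qquad(\log f_2)'=\nu(kr-m)-j.$$

The second exceeds the first by $\kappa=\nu(m+r)-j$. The function $j(m)=\rho+m-(\rho^2-1)/(\rho-m)$ is concave. By Lemma 2(a), both logarithmic derivatives and $\kappa$ are therefore convex functions of $m$. At $m=-1$ the function $\kappa$ vanishes and has slope $\frac{2\nu}{\nu+2}-\frac2{\rho+1}>0$. Hence $\kappa>0$ and $\kappa/(1+m)$ is nondecreasing on $(-1,1)$. In the variable $\tau$ this says $(\log\kappa)'\ge1-m$.

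Let the subscripts $\pm$ denote values at $\tau^*\pm\xi$. Define

$$\theta_1=\tfrac12\log\frac{f_{1+}}{f_{1-}},\qquad\theta_2=\tfrac12\log\frac{f_{2+}}{f_{2-}},\qquad\theta_3=\tfrac12\log\frac{\kappa_+}{\kappa_-},\qquad t_i=\tanh\theta_i .$$

Each $\theta_i$ vanishes at $\xi=0$. Its derivative is the average of the corresponding logarithmic derivative at the two points. Moreover

$$\frac{m_++m_-}2=\frac{\sinh2\tau^*}{\cosh2\tau^*+\cosh2\xi}\in[0,m_0].$$

Jensen's inequality now yields $\theta_1'\ge-c_1$, $\theta_2'\ge c_2$ and $\theta_3'\ge c_3$, where

$$c_1=\nu(2m_0-(k-1)r(m_0)),\qquad c_2=\nu(k\,r(m_0)-m_0)-j_0,\qquad c_3=1-m_0 .$$

Conditions (8) and (9) read $c_2\ge0$ and $c_1\le c_2+c_3$.

We have $\bar f_i=2\sqrt{f_{i+}f_{i-}}\cosh\theta_i$ and $\frac12(\kappa_+-\kappa_-)=(\theta_2'-\theta_1')t_3$. Consequently

$$\frac d{d\xi}\log\frac{\bar f_1}{\bar f_2}=\theta_1'(t_1+t_3)-\theta_2'(t_2+t_3). \tag{11}$$

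The second product is at least $c_2(\tanh c_2\xi+\tanh c_3\xi)\ge0$. There are three cases.

- If $\theta_1'\ge0$, then (11) is nonpositive because $\theta_1'\le\theta_2'$ and $t_1\le t_2$.
- If $\theta_1'<0$ and $c_1\le c_3$, then $t_1+t_3\ge0$, and the first product is nonpositive.
- If $\theta_1'<0$ and $c_1>c_3$, then concavity and subadditivity of $\tanh$ on $[0,\infty)$ bound the first product by

$$c_1(\tanh c_1\xi-\tanh c_3\xi)\le(c_1-c_3)\tanh c_1\xi\le c_2(\tanh c_2\xi+\tanh c_3\xi).$$

So (11) is always nonpositive, which completes the proof. □

## IV. Classification

THEOREM 2

Let $n\ge1$ and $\lambda\ge2$.

(a) The point mass $\delta_a$ is optimal if and only if

$$n\ge3\text{ and }\lambda\ge3,\qquad\text{or}\qquad n\ge6\text{ and }\lambda=2. \tag{12}$$

In that case $K(b)<a^2$ for all $b\ne a$, and no other distribution is optimal.

(b) For $n=1$ the distribution function $H(b)=\tanh\big(\frac1{\lambda-1}\operatorname{artanh}b\big)$, $0\le b<1$, is optimal.

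(c) No optimal distribution has an atom at 0.

PROOF: We treat four groups of cases and then prove (c). All decimals are values of explicit elementary expressions, rounded in the safe direction.

**Case A: $n\ge3$, $\lambda\ge3$.** Suppose that $b\ne a$ maximizes $K$. By Theorem 1 we have $n\ge4$, and it suffices to exhibit $m_0$ and $j_0$. From (6),

$$2\tau^*\le\operatorname{artanh}a+\operatorname{artanh}\frac a{2n+1},\qquad\text{so}\qquad\tau^*\le\frac{n+1}{2n+1}\operatorname{artanh}a. \tag{13}$$

If $\lambda\ge4$ or $n\ge7$, then (7) and Lemma 2(c,d) give $\rho\ge\frac54$. Since $1-m^2\le\frac54-m$, we may then take $j_0=1$. Conditions (8) and (9) become

$$k\,r(m_0)\ge m_0+\frac1\nu,\qquad(2k-1)\,r(m_0)\ge\Big(3+\frac1\nu\Big)m_0. \tag{14}$$

*A1: $\lambda\ge10$.* Take $m_0=\tanh(\frac59\operatorname{artanh}a)$. The density of $\operatorname{artanh}C$ is proportional to $\cosh^{-\nu}\tau$, so $\log S(\tanh\tau)$ is concave. Also, by Jensen's inequality,

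$$\log S(a)\ge\mathrm E\big[\log S(\max_{i\le\lambda}C_i)\big]=-\sum_{i\le\lambda}\frac1i .$$

Therefore

$$S(m_0)\ge2^{-4/9}\exp\Big(-\frac59\sum_{i\le\lambda}\frac1i\Big)\ge\frac{10}{6\lambda+11}.$$

The last inequality holds for $\lambda=10$, where $0.144>0.141$. It follows for larger $\lambda$ by induction, because $\frac5{9(\lambda+1)}\le\frac6{6\lambda+17}$. At $m_0$ we thus have $kS/F\ge\frac43\ge n/\nu$ and $(2k-1)S/(1-2S)\ge\frac{10}3$. The last two bounds of Lemma 2(b) give (14).

*A2: $4\le\lambda\le9$, or $\lambda=3$ and $n\ge7$.* For $0<\vartheta<1$ the ratio $\tanh(\vartheta\operatorname{artanh}s)/s$ increases with $s$. By (13) and Lemma 2(d), the choice $m_0=z/\sqrt n$ satisfies $m_0\ge\tanh\tau^*$ for all $n\ge n_0$ as soon as

$$z\ge\sqrt{n_0}\,\tanh\Big(\frac{n_0+1}{2n_0+1}\operatorname{artanh}\frac{B_\lambda}{\sqrt{n_0}}\Big). \tag{15}$$

For $z<2$ we have $(1-m_0^2)^{\nu/2}\ge Y:=(1-z^2/4)^2$, and $1/\gamma\le1.2534\sqrt n$. By the first bound of Lemma 2(b), condition (14) follows from

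$$kY\ge R_1:=z^2+\frac z{\sqrt{n_0}}+1.2534\Big(z+\frac{\sqrt{n_0}}{n_0-1}\Big),\qquad(2k-1)Y\ge R_2:=3z^2+4.18z.$$

These inequalities and (15) hold for the following values.

| $\lambda$ | $n_0$ | $z$ | $kY\ge$ | $R_1\le$ | $(2k-1)Y\ge$ | $R_2\le$ |
|---|---|---|---|---|---|---|
| 3 | 7 | 0.475 | 1.78 | 1.56 | 2.671 | 2.663 |
| 4 | 4 | 0.64 | 2.41 | 2.37 | 4.02 | 3.91 |
| 5 | 4 | 0.72 | 3.03 | 2.62 | 5.30 | 4.57 |
| 6 | 4 | 0.80 | 3.52 | 2.88 | 6.35 | 5.27 |
| 7 | 4 | 0.88 | 3.90 | 3.16 | 7.15 | 6.01 |
| 8 | 4 | 0.95 | 4.19 | 3.41 | 7.79 | 6.68 |
| 9 | 4 | 1.03 | 4.31 | 3.71 | 8.09 | 7.49 |

*A3: $\lambda=3$ and $n=4,5,6$.* For $n=5,6$ use (15) with $n_0=4$ and $z=0.505$, together with $\rho\ge(n+1)\gamma/2$. For $n=4$ we have $a=64/(15\pi^2)$. If $b<a$, use $\tau^*\le\frac12\operatorname{artanh}a$ and (7). If $b>a$, use (13) and $g\le\frac23(1-a^2)$.

This gives the first two numerical columns below. With the tabulated lower bound in place of $\rho$, the function $j$ increases on $[0,m_0]$, since $2\rho m_0<1$. This gives $j_0$. The value $r(m_0)$ is estimated by the first bound of Lemma 2(b).

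| case | $m_0$ | $\rho\ge$ | $j_0$ | $r(m_0)\ge$ | left side of (8) $\ge$ | left side of (9) $\ge$ |
|---|---|---|---|---|---|---|
| $n=4$, $b<a$ | 0.228 | 1.080 | 1.113 | 0.303 | 1.134 | 1.447 |
| $n=4$, $b>a$ | 0.252 | 1.229 | 0.959 | 0.291 | 0.990 | 1.099 |
| $n=5$ | 0.226 | 1.125 | 1.056 | 0.252 | 1.112 | 1.086 |
| $n=6$ | 0.207 | 1.188 | 0.976 | 0.225 | 1.215 | 1.063 |

Conditions (8) and (9) hold in every row. So $a$ is the only maximizer of $K$ in Case A.

**Case B: $n\ge6$, $\lambda=2$.** Put $y=\alpha^2$ and $f(y)=\mathrm E|C_1-\sqrt y\,C|$. The density of $C_1-\sqrt y\,C$ is even and log–concave, so its maximum is its value at zero, $U(y)=\mathrm E[p(\sqrt y\,C)]$. It follows that $\mathrm E|C_1-M|\le f(y)+\beta^2U(y)$. Since $K(b)=a\,\mathrm E|C_1-M|-(a^2+b^2)/2$, we obtain for $y\ne 1$

$$K(b)-a^2\le-a(1-y)^2\Big(W(y)-\frac{a^2}4U(y)\Big),\qquad W(y)=\frac{a(3+y)/2-f(y)}{(1-y)^2}.$$

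By (6) and $a^2\ge8/(9\pi n)$, every maximizer has $y\le1+9\pi/4<9$. It is therefore enough to prove

$$W(y)>\frac{a^2}4U(y)\qquad(0\le y\le9). \tag{16}$$

Exchanging $C$ and $C_1$ shows

$$f(y)=\alpha f(1/y),\qquad U(y)=U(1/y)/\alpha. \tag{17}$$

Hence $f(1)=2a$ implies $f'(1)=a/2$. By (2), $f'(y)=\mathrm E[(1-C^2)p(\sqrt y\,C)]/\nu$. Put $q=(n-3)/2$. For $0\le y\le1$, with $W(1)$ defined by continuity, we get

$$W(y)=-\int_0^1(1-s)f''(1-s+sy)\,ds,$$

$$-f''(y)=\frac{q\,p(0)}\nu\,\mathrm E[C^2(1-C^2)(1-yC^2)^{q-1}],\qquad U(y)=p(0)\,\mathrm E[(1-yC^2)^q].$$

A Beta integral gives $\mathrm E[C^2p(C)]=U(1)/(2n-3)$. Together with $f'(1)=a/2$ this yields

$$W(1)=\frac{(n-3)\,U(1)}{4\nu(2n-3)}=\frac{a(n-3)}{16(n-2)}.$$

*B1: $y\le1$ and $n\ge8$.* Both $W$ and $U$ decrease on $[0,1]$, so (16) follows from $W(1)>a^2U(0)/4$. This is the inequality

$$2\nu\gamma a<\frac{n-3}{n-2}.$$

Use $a\le1/\sqrt{3n}$. For $n=8$ and $n=9$ the left side is below $0.832$ and $0.842$, respectively, which suffices. For $n\ge10$ its square is at most $8\nu/(3\pi n)$. This suffices because $n(n-3)^2/(\nu(n-2)^2)$ increases with $n$ and exceeds $8/(3\pi)$ at $n=10$.

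*B2: $y\le1$ and $n=6,7$.* Here $1<q\le2$, so $W$ is concave and $U$ is convex. Only the endpoints need checking. At $y=1$, (16) reads $\nu a^2<(n-3)/(2n-3)$, which holds because $\nu a^2<\frac13$. At $y=0$ it reads $\frac32a-\gamma>\nu\gamma a^2/8$. By (3) this holds for $n=6$, where $0.0118>0.0117$, and for $n=7$, where $0.0121>0.0110$.

*B3: $1<y\le9$.* From (17),

$$(1-y)^2W(y)=\frac{a(\alpha-1)^3}{2\alpha}+\alpha\Big(1-\frac1y\Big)^2W(1/y).$$

Applying (16) at $1/y$ gives

$$(1-y)^2\Big(W(y)-\frac{a^2}4U(y)\Big)>\frac{a(\alpha-1)^3}{2\alpha}\Big(1-a\,U(1/y)\,\frac{(\alpha+1)^3}{2\alpha^2}\Big).$$

The last factor is positive, since $aU\le a\nu\gamma/2<\frac14$ and $(\alpha+1)^3\le8\alpha^2$ on $[1,3]$. This proves (16).

Under (12) we have now shown $K(b)<a^2$ for all $b\ne a$. By Lemma 1(a), $\delta_a$ is the unique optimal distribution.

**Case C: $n=3,4,5$ and $\lambda=2$.** Here

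$$K(0)-a^2=a\big(\mathrm E|C-\tfrac a2|-\tfrac32a\big),\qquad\mathrm E|C-\tfrac a2|\ge\gamma+\tfrac14a^2p(\tfrac a2).$$

By (3) the lower bound exceeds $0.513$, $0.437$ and $0.387$, respectively, while $\frac32a$ is at most $0.500$, $0.433$ and $0.386$. Lemma 1(b) shows that $\delta_a$ is not optimal.

**Case D: $n\le2$.** Let $n=2$. The function $h(v)=\mathrm E[\max\{v,V^*\}]$ is convex, with $h'(V(a))=G(C)$. Hence

$$Z_b=h(V(b))-h(V(a))-G(C)\,(V(b)-V(a))\ge0 .$$

Since $\mathrm E[(C-a)G(C)]=0$, we have $K(b)-a^2=\mathrm E[Z_b]-(b-a)^2/\lambda$. As $b\to a$, the ratio $Z_b/(b-a)^2$ tends a.s. to $(C-a)^2G'(C)/a$. This limit has infinite expectation, because $p(c)^2=1/(\pi^2(1-c^2))$ is not integrable at $c=1$. By Fatou's lemma $K(b)>a^2$ for all $b\ne a$ close to $a$, and Lemma 1(b) applies.

Let $n=1$. Shortening a relative step length greater than 1 to 1 improves the offspring, so we need only consider distribution functions $H$ on $[0,1]$. Integrating the tail of the best offspring's distance to the optimum gives

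$$1-\Phi=2^{1-\lambda}\int_0^1\Big((1-b)(1+H(b))^\lambda+(1+b)(1-H(b))^\lambda\Big)\,db .$$

The integrand is strictly convex in $H(b)$. It is minimal where $\big(\frac{1+H}{1-H}\big)^k=\frac{1+b}{1-b}$. This proves (b) and shows that $\delta_a$ is not optimal, which completes (a).

**Proof of (c).** Let $\mu$ be optimal with $\mu(\{0\})=\pi_0>0$. Define $h$ as in Case D, but let the $k$ competitors draw their step lengths from $\mu$. As in Lemma 1, moving mass from 0 to $b$ changes $\Phi$ at the rate $\lambda(\mathrm E[h(V(b))]-h(0))$. The convex function $h$ has slopes in $[0,1]$, and its slope jumps by at least $\pi_0^k$ at 0. Moreover $\mathrm E[V(b)]=-b^2$ and $\mathrm E[\max\{V(b),0\}]\ge\gamma b-b^2$. Therefore

$$\mathrm E[h(V(b))]-h(0)\ge\pi_0^k\gamma b-2b^2 .$$

This is positive for small $b>0$, a contradiction. □

The one–step result carries over to entire runs.

THEOREM 3

Suppose that (12) holds.

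(a) Every isotropic (1,λ)–ES satisfies

$$\mathrm E[D_t]\ge(1-a^2)^tD_0\qquad(t\ge0),$$

with equality for the rule $l_{t,i}=a\|x_t\|$.

(b) Let $l_{t,i}=\sigma_tZ_{t,i}$, where $\sigma_t\ge0$ is $\mathcal F_t$–measurable and the $Z_{t,i}$ are copies of a fixed nonconstant variable $Z\ge0$, independent of $\mathcal F_t$. Then $\mathrm E[D_t]\ge(1-a^2+\eta)^tD_0$, where $\eta>0$ depends only on $n$, $\lambda$ and the distribution of $Z$.

If (12) fails, some isotropic (1,λ)–ES violates the bound in (a) for every $t\ge1$.

PROOF: Part (a) and the last statement follow by iterating (1) and using Theorem 2(a). The lower bounds are trivial on the event $D_t=0$. For (b), the function $s\mapsto\mathrm E[K(sZ)]$ extends continuously to the compact interval $[0,\infty]$. By Theorem 2(a) it is below $a^2$ at every point, the endpoints included. So its maximum is below $a^2$, and Lemma 1(a) gives $\Phi(\mu_t)\le a^2-\eta$ for all $t$. □

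## V. Discussion

The rate computed in [1] is, for $\lambda\ge3$, the best possible rate in mean for the whole class of Definition 1. The same holds for its analogue in every higher dimension. Under (12), Gaussian mutations, spherical Cauchy mutations and log–normal self–adaptation with a fixed positive learning parameter all fall under Theorem 3(b). They lose a constant factor per generation, however well their scale is controlled. By Theorem 2(c), it is never optimal to imitate elitism by copying the parent with positive probability.

Theorem 2 can also be read as a statement about quantization. Consider $\lambda$ independent, identically distributed code points for the uniform distribution on a hypersphere, under squared error. Symmetrizing their distribution does not increase the distortion [7, Remark 3.1]. Hence the uniform distribution on one concentric hypersphere is optimal among all distributions on $\mathbb R^n$ exactly under (12).

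The assumption of a common step length distribution cannot be dropped. For $n=\lambda=3$ the prescribed relative lengths $0,\frac23,\frac23$ give the expected improvement $\frac{64}{243}>\frac14$. The optimal rule also needs the distance to the optimum, as in [1], so it serves as a benchmark for practical rules.

Two problems are left open. In the exceptional cases with $n\ge2$ the optimal distribution has not been identified. The almost sure rate is governed by the logarithm of $D_{t+1}/D_t$, and its list of exceptions may be different.
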